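# On the Exceedance Probability of the Multivariate Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower-orthant Value-at-Risk of Cousin and Di Bernardino is the mean of a risk vector on the $\alpha$-level set of its distribution function. This mean need not lie on the level set, so the probability that at least one of the $d$ risks exceeds it need not be $1-\alpha$. We determine, as $d\to\infty$, how small the ratio of this probability to $1-\alpha$ can be when the margins have increasing failure rate. Over Archimedean copulas and all levels, the infimum is equivalent to $\frac2\pi\sqrt{3\ln d/d}$. Over non-singular Gaussian copulas and levels $\alpha\ge0.85$, it is equivalent to $de^{-d}$. At a fixed level $\alpha\geq 0.85$, the Gaussian infimum is $d^{-1+o(1)}$. For every non-singular Gaussian vector we also compute the limit of the ratio as $\alpha\to1$, and we give the best lower bound for this limit in each dimension.

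## Introduction

For a continuous loss, the Value-at-Risk (VaR) at level $\alpha$ is exceeded with probability $1-\alpha$. This property gives the level its meaning in solvency regulation, and it is what a backtest checks.

For a vector $\mathbf X$ of $d$ risks with continuous distribution function $F$, every point of the level set $\{F=\alpha\}$ has the same property. Embrechts and Puccetti (2006) and Prékopa (2012) work with set-valued quantiles of this kind. To obtain one amount of capital for each risk, Cousin and Di Bernardino (2013) proposed the *lower-orthant Value-at-Risk*
$$\underline{\mathrm{VaR}}_\alpha(\mathbf X)=\mathbb E[\mathbf X\mid F(\mathbf X)=\alpha].$$
They showed that its components dominate the marginal quantiles, and they computed it for Archimedean copulas. Cousin and Di Bernardino (2014) introduced the companion Conditional-Tail-Expectation (CTE). Further Archimedean formulas are due to Hürlimann (2014) and Yéo *et al.* (2026). Hashorva (2019) approximated other conditional risk measures for Gaussian vectors of fixed dimension.

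Averaging over a curved set moves the capital vector away from that set. How often, then, is the multivariate VaR exceeded? When $F$ is quasi-concave, convexity shows that this happens with probability at most $1-\alpha$. To our knowledge, the size of the discrepancy has not been studied.

In this paper we study the ratio of the true exceedance probability to $1-\alpha$, for margins with increasing failure rate (IFR). For independent normal risks, its limit as $\alpha\to1$ is above $0.56$ in every dimension. For comonotonic risks it equals $1$. Other dependence structures give much smaller values, as Table 1 shows.

| Copulas | Levels | Infimum of the ratio as $d\to\infty$ | Proposition |
|---|---|---|---|
| Archimedean | all $\alpha\in(0,1)$ | $(1+o(1))\frac2\pi\sqrt{3\ln d/d}$ | 2.1 |
| Non-singular Gaussian | all $\alpha\in[0.85,1)$ | $(1+o(1))\,de^{-d}$ | 2.4 |
| Non-singular Gaussian | one fixed $\alpha\in[0.85,1)$ | $d^{-1+o(1)}$ | 2.5 |

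*Table 1: Smallest exceedance ratio for IFR margins.*

The Gaussian lower bounds hold uniformly over non-singular correlation matrices. Equicorrelated portfolios show that they are sharp, with correlation close to $1$ in the second line of the table and close to $0$ in the third. No tractable formula is available for the Gaussian law on a level set. We use instead a comparison between the VaR and the CTE whose constants do not depend on the correlations.

Section 1 defines the ratio and collects the tools. Archimedean copulas are treated in Section 2.1, and the Gaussian comparison is proved in Section 2.2. We apply it to extreme levels in Section 2.3, to the worst case over levels in Section 2.4, and to moderate levels in Section 2.5. The conclusion lists what remains open.

## 1. Notation and preliminary tools

Throughout, $d\ge2$, $L=\ln d$, $p=1-\alpha$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are coordinatewise.

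### Exceedance ratio

**Definition 1.1.** The *exceedance ratio* of $\mathbf X$ at level $\alpha$ is
$$R_\alpha(\mathbf X)=\frac{\mathbb P[\mathbf X\not\le\underline{\mathrm{VaR}}_\alpha(\mathbf X)]}{1-\alpha}=\frac{1-F(\underline{\mathrm{VaR}}_\alpha(\mathbf X))}{p}.$$

A margin $F_j$ is called *IFR* if it is continuous and $-\ln\overline F_j$ is convex. This covers all log-concave densities, in particular the normal, uniform and exponential laws.

**Lemma 1.1.** *For a given copula and level, the minimum of $R_\alpha$ over IFR margins is attained by standard exponential margins.*

*Proof:* Let $H_j=-\ln\overline F_j$. The vector $\mathbf X'=(H_j(X_j))_j$ has exponential margins and the same copula as $\mathbf X$. Jensen's inequality gives $H_j(\underline{\mathrm{VaR}}^j_\alpha(\mathbf X))\le\underline{\mathrm{VaR}}^j_\alpha(\mathbf X')$. Apply $t\mapsto 1-e^{-t}$ to each coordinate, and then the copula. $\Box$

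Our infima are therefore unchanged if the risks are required to be non-negative.

**Remark 1.** Some condition on the tails is needed. For independent Pareto risks whose index decreases to $1$, the VaR tends to infinity and $R_\alpha\to0$, with $d$ and $\alpha$ fixed.

### Gaussian tools

Let $\Phi$ be the standard normal distribution function, $\Lambda=-\ln\overline\Phi$ and $\lambda=\Lambda'$. Recall that $0<\lambda'<1$. For $t>0$, we have $t\le\lambda(t)\le t+1/t$, and $\lambda(t)/t$ is decreasing. Hence
$$\frac{t^2-s^2}2\le\Lambda(t)-\Lambda(s)\le\frac{t^2-s^2}2+\frac{t-s}s,\qquad 0<s\le t.\tag{1}$$

Let $Y\sim N(0,\Sigma)$, where $\Sigma$ is a non-singular correlation matrix. We equip $\mathbb R^d$ with the inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$, for which $Y$ is a standard Gaussian vector. *Norms, gradients and surface measures always refer to this inner product.* The columns $\ell_j$ of $\Sigma$ are unit vectors, $x_j=\langle\ell_j,x\rangle$, and $\nabla f=\sum_j\partial_jf\,\ell_j$.

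We use the following known results, in which $D$ is a convex set with $0<\mathbb P[Y\in D]<1$.

* **(F1)** The map $x\mapsto\Phi^{-1}(\mathbb P[Y\in x+D])$ is concave (Ehrhard, 1983) and $1$-Lipschitz (Kuelbs and Li, 1998).
* **(F2)** The map $x\mapsto\mathbb P[Y\in x+D]$ is log-concave, and so are the marginals of a log-concave density (Prékopa, 1973).
* **(F3)** Under $N(y,\Sigma)$ conditioned on $D$, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (Brascamp and Lieb, 1976). In particular the covariance operator is at most the identity. Integrating this bound in $y$ gives $\mathbb E e^{\langle z,Y-\mathbb EY\rangle}\le e^{|z|^2/2}$ under the same conditional laws.
* **(F4)** If $Z$ has a log-concave density $f$ on $\mathbb R^d$, then $\operatorname{Var}(\ln f(Z))\le d$. This is due to Nguyen and to Wang; see Fradelizi *et al.* (2016).
* **(F5)** The standard deviation of a non-negative variable with log-concave density is at most its mean (Barlow and Proschan, 1975).

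Put $G(x)=\mathbb P[Y\not\le x]$. Suppose that $x_j\ge q>0$ for $j\in I$, and that $|\ell_i-\ell_j|\ge\delta$ for distinct $i,j\in I$. Then
$$G(x)\ge\big(1-de^{-q^2\delta^2/8}\big)\sum_{j\in I}\overline\Phi(x_j).\tag{2}$$
Indeed, $\operatorname{Var}(Y_i+Y_j)\le4-\delta^2$, so (1) gives
$$\mathbb P[Y_i>x_i,\,Y_j>x_j]\le e^{-q^2\delta^2/8}\,\overline\Phi\big(\tfrac{x_i+x_j}2\big)\le e^{-q^2\delta^2/8}\big(\overline\Phi(x_i)+\overline\Phi(x_j)\big),$$
and Bonferroni's inequality yields (2).

## 2. Exceedance probability of the lower-orthant Value-at-Risk

### 2.1 Archimedean copula case

Consider a $d$-dimensional Archimedean copula, and scale its generator $\phi$ so that $\phi(\alpha)=1$. Put $g=1-\phi^{-1}$. By McNeil and Nešlehová (2009), there is a positive random variable $T$ such that
$$g(s)=1-\mathbb E(1-s/T)_+^{d-1}.$$
Thus $g$ is concave and strictly increasing on $[0,1]$, with $g(0)=0$ and $g(1)=p$.

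Given $F(\mathbf X)=\alpha$, each $\overline F_j(X_j)$ has the law of $g(S)$ with $S\sim\mathrm{Beta}(1,d-1)$ (Cousin and Di Bernardino, 2013, Section 2.2). For exponential margins it follows that
$$R_\alpha=\frac{g(ds_*)}{g(1)},\qquad\text{where } s_*\in(0,1)\text{ is defined by }\ \ln g(s_*)=\mathbb E\ln g(S).\tag{3}$$

**Proposition 2.1.** *The infimum of $R_\alpha$ over $\alpha\in(0,1)$, $d$-dimensional Archimedean copulas and IFR margins is equivalent, as $d\to\infty$, to*
$$\frac2\pi\sqrt{\frac{3\ln d}d}.$$
*The same holds if $\alpha$ is restricted to any interval $[\alpha_0,1)$.*

*Proof:* Let $c_d=\sqrt{3L/(\pi^2d)}$. By Lemma 1.1 we may use (3).

*Lower bound.* We may assume that $R_\alpha\le2\sqrt{L/d}$. Set $v=g(s_*)$, $c=v/p$ and $b=ds_*$. Monotonicity gives $c\le R_\alpha$, and $g(s)\ge p\min(s,1)$ gives $b\le R_\alpha$. By concavity,
$$g(s)/p\ge c+(1-c)(s-s_*),\qquad s_*\le s\le1.\tag{4}$$
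In particular $R_\alpha\ge(1-o(1))(b+c)$, so it suffices to prove $bc\ge(1-o(1))c_d^2$.

By the definition of $s_*$, the positive and negative parts of $\ln(g(S)/v)$ have a common expectation $J$. The density of $S$ is at most $d$, so
$$J\le b\int_0^1\ln\frac v{g(xs_*)}\,dx\le b,\tag{5}$$
where we used $g(xs_*)\ge xv$. On the other hand, (4) gives
$$J\ge\mathbb E\ln\Big(1+\frac{(1-c)(dS-b)_+}{dc}\Big).$$
Since $J\to0$ and $dS$ converges in law to a standard exponential variable, we must have $dc\to\infty$. Fatou's lemma then gives
$$J\ge\frac{1-o(1)}{dc}.\tag{6}$$

We now improve (5). From $b\ge J\ge(1-2b)\ln(g(2s_*)/v)$ we get, for large $d$,
$$g(2s_*)-v\le\beta v,\qquad\beta=4\sqrt{L/d}.$$
Put $n=d-1$ and $V=(1-s_*/T)_+^n$. Then $v=\mathbb E(1-V)$ and $g(2s_*)\ge1-\mathbb EV^2$. Under the probability $\mathbb P^*$ with density $(1-V)/v$, we therefore have $\mathbb E^*V\le\beta$. For $x\in[0,1]$, convexity of the positive part and Minkowski's inequality give
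$$\frac{g(xs_*)}v\ge\mathbb E^*\big[1-(1-x+xV^{1/n})^n\big]\ge1-(1-x+x\beta^{1/n})^n\ge1-e^{-\tau x},$$
where $\tau=n(1-\beta^{1/n})\sim L/2$. The first inequality in (5) now yields $J\le b\pi^2/(6\tau)$. Together with (6), this proves $bc\ge(1-o(1))c_d^2$.

*Upper bound.* Fix $\varepsilon>0$ and set
$$\eta=\frac{6(1+\varepsilon)}{\pi^2d^2c_d},\qquad k(s)=c_d(1-e^{-s/\eta})+s.$$
For small $t>0$, the function $1-g_t(s)=tc_de^{-s/\eta}+(1-tc_d)e^{-ts}$ is a completely monotone inverse generator. As $t\to0$, the level $\alpha=1-g_t(1)$ tends to $1$, and $g_t/(tk)\to1$ uniformly on $(0,d]$. It is thus enough to evaluate (3) with $k$ in place of $g$.

Since $s/(1-e^{-s/\eta})\le s+\eta$ and $d\eta\to0$,
$$\mathbb E\ln\frac{k(S)}{c_d}\le\mathbb E\ln(1-e^{-S/\eta})+\frac{1/d+\eta}{c_d}=-(1+o(1))\frac{\pi^2d\eta}6+\frac{1+o(1)}{dc_d}=-\frac{\varepsilon+o(1)}{dc_d}.$$
Hence $e^{-s_*/\eta}\ge\varepsilon/(2dc_d)$ for large $d$. This gives $ds_*\le(1+\varepsilon+o(1))c_d$, and
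$$k(ds_*)/k(1)\le c_d+ds_*\le(2+\varepsilon+o(1))c_d.\qquad\Box$$

### 2.2 Comparison of multivariate VaR and CTE for Gaussian vectors

From now on $\alpha\ge0.85$, so that $q=\Phi^{-1}(\alpha)\ge1$. Define
$$Q(x)=\Phi^{-1}(\mathbb P[Y\le x]),\qquad A=\{Q\ge q\}.$$
Then $G=\overline\Phi(Q)$. The function $Q$ is smooth and increasing, and by (F1) it is concave and $1$-Lipschitz.

We write $\mathbb E_A$ and $\mathbb E_\partial$ for expectation given $Y\in A$ and given $Q(Y)=q$, respectively. By the coarea formula, the second law has density proportional to $e^{-|x|^2/2}/|\nabla Q(x)|$ with respect to surface measure on $\partial A$. The VaR and the CTE of $Y$ are
$$m=\mathbb E_\partial Y,\qquad\bar m=\mathbb E_AY.$$
Both belong to $A$. Define also $u$ by $\Lambda(u_j)=\mathbb E_\partial\Lambda(Y_j)$. The exceedance probability is $G(m)$ for normal margins and $G(u)$ for exponential margins. Since $0<\Lambda''<1$, $m_j\geq q$ and $\Lambda'\ge q$ on $[q,\infty)$,
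$$\Lambda(u_j)\le\Lambda(m_j)+\tfrac12\operatorname{Var}_\partial Y_j,\qquad m_j\le u_j\le m_j+\frac{\operatorname{Var}_\partial Y_j}{2q}.\tag{7}$$

We split $G$ according to which risk has the largest excess:
$$G(x)=\sum_jp_j(x),\qquad p_j(x)=\mathbb P\big[Y_j-x_j=\max_i(Y_i-x_i)>0\big]=\overline\Phi(y_j(x)).$$
By (F1), each function $y_j$ so defined is convex and $1$-Lipschitz. Similar decompositions underlie the surface and density bounds of Nazarov (2003) and Chernozhukov *et al.* (2015).

**Lemma 2.1.** *Let $\sigma(x)=\sum_j\partial_jQ(x)$ and $\rho(x)=\langle x,\nabla Q(x)\rangle$. If $Q(x)=t>0$, then*
$$t\le\min_jx_j\le\sqrt{t^2+2L},\qquad1\le\sigma(x)\le\frac{\rho(x)}t\le1+\frac{2L}{t^2}.$$
*Moreover, $Q(sx)\ge st$ for $s\ge1$.*

*Proof:* The first claim follows from (1) and $\overline\Phi(\min x_j)\le G(x)\le d\,\overline\Phi(\min x_j)$. It implies $Q(x+s\mathbf 1)/s\to1$ as $s\to\infty$, so $\sigma\ge1$ by concavity. It also gives $\rho=\sum x_j\partial_jQ\ge t\sigma$. Integrating $\rho\ge Q$ along a ray proves the last claim.

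It remains to bound $\rho$ from above. Write $Y_i=\Sigma_{ij}Y_j+N_i$, with $N$ independent of $Y_j$. If $Y_j>x_j$ and $\Sigma_{ij}x_j+N_i\le x_i$, then $Y_i-x_i\le Y_j-x_j$. Hence
$$p_j(x)\ge\overline\Phi(x_j)\,\mathbb P[Y_i\le x_i\ \forall i\ne j\mid Y_j=x_j],$$
that is, $-\partial_jG\le\lambda(x_j)p_j$. Since $0<x_j\le y_j$, we obtain $\Phi'(t)\rho(x)\le\sum_jy_j\Phi'(y_j)$.

As a function of $\overline\Phi(y)\in(0,\frac12)$, the quantity $y\Phi'(y)$ has derivative $y^2-1$, so it is concave. Let $\overline\Phi(t_d)=\overline\Phi(t)/d$. Jensen's inequality and (1) give
$$\rho(x)\le\frac{t_d\lambda(t_d)}{\lambda(t)}\le\frac{t_d^2}t\le t+\frac{2L}t.\qquad\Box$$

Let $h$ be the hazard rate of $Q(Y)$ at $q$. For a smooth vector field $\xi$ which, together with its derivatives, grows at most exponentially, the divergence theorem gives
$$\mathbb E_A\big[\langle\xi(Y),Y\rangle-\operatorname{div}\xi(Y)\big]=h\,\mathbb E_\partial\langle\xi(Y),\nabla Q(Y)\rangle.\tag{8}$$
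Put $w_j=h\,\mathbb E_\partial\,\partial_jQ(Y)>0$ and $B=\mathbb E_A|Y|^2-d$. Constant fields, the field $\xi(x)=x$, and (F3) give respectively
$$\bar m=\sum_jw_j\ell_j,\qquad B=h\,\mathbb E_\partial\rho,\qquad|\bar m|^2-d\le B\le|\bar m|^2.\tag{9}$$

The first bound in the next lemma is analogous to the estimate of Fradelizi (1997) for a log-concave density at its barycentre.

**Lemma 2.2.** *We have $Q(\bar m)\le q+d/|\bar m|$. For every $x\in A$, we have $h\le(|x|^2+d)/q$.*

*Proof:* For $x\in A$ and $z\in\partial A$, concavity gives $\langle z-x,\nabla Q(z)\rangle\le0$. Thus (8) yields $B\le\langle x,\bar m\rangle$.

Since $Q(0)\le0$, there is $s\in(0,1]$ with $Q(s\bar m)=q$. Taking $x=s\bar m$ gives $(1-s)|\bar m|^2\le d$, and the first claim follows because $Q$ is $1$-Lipschitz.

For general $x\in A$ we get $B^2\le|x|^2(B+d)$, hence $B\le|x|^2+d$. Finally $h\le B/q$, since $\rho\ge q$ on $\partial A$. $\Box$

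**Proposition 2.2.** *There is an absolute constant $C$ such that, for every non-singular $\Sigma$ and every $q\ge1$:*

*(i) For all $y\in\mathbb R^d$,*
$$\mathbb E_\partial e^{\langle y,Y-\bar m\rangle}\le CL^{3/2}e^{2|y|+|y|^2/2}.$$
*In particular, $m_j-\bar m_j$ and $u_j-\bar m_j$ are $O(\ln L)$ as $d\to\infty$, uniformly in $j$, $\Sigma$ and $q$.*

*(ii) If $q^2\ge2d$, then*
$$\Big|m-\Big(1-\frac1B\Big)\bar m\Big|\le\frac{C\sqrt d}{q^2},\qquad\operatorname{Var}_\partial Y_j\le\operatorname{Var}_AY_j+\frac{C\sqrt d}{q^2}.$$

*Proof:* Let $\widetilde{\mathbb E}f=\mathbb E_\partial[\rho f]/\mathbb E_\partial\rho$. With $\xi(x)=f(x)x$, identity (8) becomes
$$B\,\widetilde{\mathbb E}f=\mathbb E_A\big[(|Y|^2-d)f(Y)-\langle Y,\nabla f(Y)\rangle\big].\tag{10}$$

(i) Take $f(x)=e^{\langle y,x-\bar m\rangle}$, and let $\bar m(y)$ be the mean of $N(y,\Sigma)$ conditioned on $A$. By (F3), the right side of (10) is at most
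$$\mathbb E_Af\cdot\langle\bar m(y),\bar m(y)-y\rangle.$$
The Jacobian of $y\mapsto\bar m(y)$ is a covariance operator, which lies between $0$ and the identity. So $\bar m(y)$ and $\bar m(y)-y$ are both within distance $|y|$ of $\bar m$. Since $|\bar m|\ge q\geq 1$, we obtain
$$\widetilde{\mathbb E}e^{\langle y,Y-\bar m\rangle}\le Ke^{2|y|+|y|^2/2},\qquad K=|\bar m|^2/B\ge1.$$
Bounding the exponential of a maximum by a sum of exponentials gives
$$\widetilde{\mathbb E}\max_j(\bar m_j-Y_j)_+\le2+\sqrt{2\ln((d+1)K)}.\tag{11}$$
On the other hand, (9) and the inequality $\sigma\le\rho$ on $\partial A$ give
$$K-1=\frac{\mathbb E_\partial\sum_j(\bar m_j-Y_j)\,\partial_jQ(Y)}{\mathbb E_\partial\rho}\le\widetilde{\mathbb E}\max_j(\bar m_j-Y_j)_+.$$
These two bounds force $K=O(\sqrt L)$. By Lemma 2.1, $\mathbb E_\partial f\le(1+2L)\widetilde{\mathbb E}f$ for $f\ge0$, which proves the exponential estimate. That estimate implies $\mathbb E_\partial(Y_j-\bar m_j)^2=O(\ln L)$, and (7) completes the proof of (i).

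(ii) Take $f(x)=\langle z,x-\bar m\rangle$ with $|z|=1$. By (F3) and (F4),
$$\operatorname{Var}_Af\le1,\qquad\operatorname{Var}_A(f^2)\le4,\qquad\operatorname{Var}_A|Y|^2\le4d.$$
Apply (10) to $f$ and to $f^2$, and use the Cauchy–Schwarz inequality. This gives
$$\Big|\widetilde{\mathbb E}f+\frac{\langle z,\bar m\rangle}B\Big|\le\frac{2\sqrt d}B,\qquad\widetilde{\mathbb E}f^2\le\operatorname{Var}_Af+\frac{4\sqrt d}B.$$
Here $B\ge q^2/2$, so $\widetilde{\mathbb E}f^2\le5$. By Lemma 2.1, the density of $\mathbb P_\partial$ with respect to $\widetilde{\mathbb P}$ differs from $1$ by at most $2L/q^2\le2\sqrt d/q^2$. Both claims follow. $\Box$

### 2.3 Behavior of the exceedance ratio at extreme risk levels

In this section $d$ and $\Sigma$ are fixed. As in Hashorva and Hüsler (2003), the tail is described by a quadratic program. Let $x^*$ minimize $|x|^2$ subject to $x\ge\mathbf 1$, and put
$$\omega=\Sigma^{-1}x^*,\qquad I=\{j:\omega_j>0\},\qquad\theta=\sum_j\omega_j.$$
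The optimality conditions give $\omega\ge0$ and $x_j^*=1$ for $j\in I$. Thus $\theta=|x^*|^2$. We have $\theta>1$, since $|x^*|\le1$ would force $x^*=\ell_j$ for every $j$. We write $\Psi=\Gamma'/\Gamma$.

**Proposition 2.3.** *Let $\mathbf X$ have the Gaussian copula with non-singular matrix $\Sigma$, and let its margins be all normal or all exponential. Then*
$$\lim_{\alpha\to1}R_\alpha(\mathbf X)=\sum_{j\in I}e^{\Psi(\omega_j)-\Psi(\theta)}>\kappa_d:=d\,e^{\Psi(1/d)-\Psi(1)}.$$
*The constant $\kappa_d$ is the infimum of these limits over $\Sigma$, and $\kappa_d\sim de^{-d}$ as $d\to\infty$.*

*Proof:* Set $Z_j=q(Y_j-q)$ for $j\in I$, and $Z_j=Y_j-qx_j^*$ for $j\notin I$. Then
$$\tfrac12|Y|^2=\tfrac12q^2\theta+\sum_{j\in I}\omega_jZ_j+\tfrac12|Y-qx^*|^2.$$
On $A$ we have $Z_j\ge0$ whenever $x^*_j=1$. By (2) and the union bound, the indicator of $A$ in these coordinates converges almost everywhere to that of
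$$\Big\{\sum_{j\in I}e^{-z_j}<1\Big\}\cap\{z_j>0\text{ whenever }x^*_j=1\}.$$
The unnormalized density is dominated by $\exp(-\sum_{j\in I}\omega_j|z_j|-c\sum_{j\notin I}z_j^2)$ for some $c>0$. Hence the law of $Z$ under $\mathbb P_A$ converges, with all its moments.

In the limit, the variables $e^{-Z_j}$, $j\in I$, together with one minus their sum, are Dirichlet with parameters $((\omega_j)_{j\in I},1)$. For $j\in I$ we therefore have
$$q(\bar m_j-q)\to\Psi(\theta+1)-\Psi(\omega_j),\qquad\operatorname{Var}_AY_j\to0.$$
For $j\notin I$ we have $\liminf(\bar m_j-q)>0$. Also $B\sim q^2\theta$.

Now use Proposition 2.2(ii), (7) and $\Psi(\theta+1)=\Psi(\theta)+1/\theta$. Both $q(m_j-q)$ and $q(u_j-q)$ tend to $\Psi(\theta)-\Psi(\omega_j)$ for $j\in I$, and to $+\infty$ otherwise. The limit formula follows from (1), (2) and the union bound.

For the inequality we need two classical facts. First, $e^\Psi$ is convex on $(0,\infty)$ and tends to $0$ at $0$. Indeed, with $a_n=1/(t+n)$, the trapezoidal rule gives $a_n^2+2\sum_{k>n}a_k^2>2a_n$. Hence $\Psi'(t)^2>2\sum_{n\ge0} a_n^3=-\Psi''(t)$. Second,
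$$t\Psi'(t)=\int_0^\infty e^{-s}\frac{s/t}{1-e^{-s/t}}\,ds$$
is strictly decreasing in $t$.

By the first fact, the limit is at least $d\,e^{\Psi(\theta/d)-\Psi(\theta)}$. By the second, this expression is strictly increasing in $\theta$, so it exceeds $\kappa_d$.

If all correlations equal $\varrho\in[0,1)$, then $\omega_j=1/(1+(d-1)\varrho)$, and the limit tends to $\kappa_d$ as $\varrho\to1$. Finally, $\Psi(1/d)=\Psi(1+1/d)-d$ gives $\kappa_d\sim de^{-d}$. $\Box$

| $d$ | $2$ | $3$ | $5$ | $10$ | $20$ |
|---|---|---|---|---|---|
| Independent risks | $0.736$ | $0.669$ | $0.623$ | $0.591$ | $0.576$ |
| Infimum $\kappa_d$ | $1/2$ | $0.233$ | $0.045$ | $5.3\cdot10^{-4}$ | $4.5\cdot10^{-8}$ |

*Table 2: Limit of $R_\alpha$ as $\alpha\to1$ for Gaussian vectors.*

**Remark 2.** In the equicorrelated case the limit decreases to $\kappa_d$ as $\varrho\uparrow1$, whereas $R_\alpha=1$ at $\varrho=1$. The comonotonic case is therefore a poor guide to strongly correlated Gaussian risks at extreme levels.

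### 2.4 Behavior of the smallest exceedance ratio with respect to the dimension

Proposition 2.3 gives no information at a finite level, nor when $\Sigma$ varies with the level. We now show that allowing both does not lower the infimum, to first order.

**Proposition 2.4.** *The infimum of $R_\alpha$ over $\alpha\in[0.85,1)$, non-singular $d$-dimensional Gaussian copulas and IFR margins is equivalent to $de^{-d}$ as $d\to\infty$.*

*Proof:* The upper bound follows from Proposition 2.3. For the lower bound, consider a sequence of matrices and levels, with $d\to\infty$, such that $G(u)\le de^{-d}p$. By Lemma 1.1 it suffices to show that $G(u)\ge(1-o(1))de^{-d}p$. All error terms below are uniform in the indices and in the index sets.

*Step 1: the level is high.* On $\partial A$ we have $\min_jY_j\le q+\sqrt{2L}$. By (11), $\min_j\bar m_j\le q+O(\sqrt L)$. Proposition 2.2(i) then gives
$$0\le\Delta:=Q(u)-q\le\min_ju_j-q=O(\sqrt L).$$
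By (1) and our assumption,
$$d-L\le\Lambda(q+\Delta)-\Lambda(q)\le q\Delta+O(L).$$
Thus $\Delta\ge(d-O(L))/q$ and $d/q=O(\sqrt L)$. In particular $dL/q^2\to0$.

Proposition 2.2(ii) now applies, and gives $|m-(1-1/B)\bar m|=o(1/q)$. Since $B\ge|\bar m|^2/2$, we get $|m-\bar m|=O(1/q)$. Moreover, $u\le m+\mathbf 1/q$ by (7), and $\sigma\le2$ on $A$ by Lemma 2.1. Hence $Q(u)\le Q(\bar m)+O(1/q)$. Writing $W=\sum_jw_j$ and using (9), we obtain
$$W\ge|\bar m|\ge\min_j\bar m_j\ge Q(\bar m)\ge q+\frac{d-O(L)}q.\tag{12}$$
Comparison with Lemma 2.2 shows that $|\bar m|\sim q$, so $B\sim q^2$. Consequently,
$$m_j\le\bar m_j-\frac{1-o(1)}q.\tag{13}$$

*Step 2: a bound for a group of risks.* For $t\in[q,q+1]$, Lemma 2.1 gives $Q(t\bar m/q)\ge t$. Applying Lemma 2.2 at level $t$, we see that the hazard rate of $Q(Y)$ is at most $(1+\varepsilon)q$ on $[q,q+1]$, with $\varepsilon\to0$.

Under $\mathbb P_A$, the variable $q(Q(Y)-q)$ thus stochastically dominates $\min(E/(1+\varepsilon),q)$, where $E$ is standard exponential. Put $U=G(Y)/p$. By (1), $U\le e^{-q(Q(Y)-q)}$ on $A$. Since $\mathbb E[-\ln(1-e^{-E})]=1$, it follows that
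$$\mathbb E_A[-\ln(1-U)]\le1+o(1).\tag{14}$$

For a non-empty set $S$ of indices, let $\mathbf 1_S$ be its indicator vector and $w_S=\sum_{j\in S}w_j$. For $Y\in A$, let
$$D_S=\max\{t\ge0:Y-t\mathbf 1_S\in A\}.$$
The survival function of $D_S$ is $\mathbb P[Y\in A+t\mathbf 1_S]/\mathbb P[Y\in A]$. It is log-concave by (F2), and its logarithmic derivative at $0$ is $-\langle\mathbf 1_S,\bar m\rangle=-w_S$. Hence $\mathbb E_AD_S\le1/w_S$.

The union bound gives
$$p=G(Y-D_S\mathbf 1_S)\le pU+\#S\cdot\overline\Phi\big(\min_{j\in S}Y_j-D_S\big).$$
Using (1) and (14), we conclude that
$$\mathbb E_A\min_{j\in S}Y_j\le q+\frac1{w_S}+\frac{\ln\#S+1+o(1)}q.\tag{15}$$

*Step 3: almost all risks are separated.* Let $\delta=4\sqrt L/q$. Choose a maximal $\delta$-separated subset of $\{\ell_1,\dots,\ell_d\}$, and attach each remaining vector to a chosen one at distance less than $\delta$. This partitions the indices into clusters. For a cluster $S$ with centre $i$, (F3) gives
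$$\mathbb E_A\max_{j\in S}(\bar m_j-Y_j)=\mathbb E_A\max_{j\in S}\langle\ell_j-\ell_i,\bar m-Y\rangle\le\delta\sqrt{2L}.$$
With (15), this yields $\min_{j\in S}\bar m_j\le q+1/w_S+O(L/q)$. By (12), every cluster therefore satisfies
$$w_S\le(1+o(1))\,q/d\le(1+o(1))\,W/d.$$

Let $I$ now denote the set of indices that form a cluster on their own. Let $n=\#I$, and let $k$ be the number of other clusters. Then $n+2k\le d$. Since the cluster weights add up to $W$, we also have $n+k\ge(1-o(1))d$. Hence, for large $d$,
$$n=(1-o(1))d,\qquad\sum_{j\in I}w_j\ge W-\frac{2kW}d\ge\frac{nW}d.\tag{16}$$
The vectors $\ell_j$, $j\in I$, are $\delta$-separated, so (2) gives
$$G(u)\ge(1-1/d)\sum_{j\in I}\overline\Phi(u_j).\tag{17}$$

*Step 4: summation.* Apply (15) with $S=\{j\}$, and then (13):
$$\bar m_j\le q+\frac1{w_j}+\frac{1+o(1)}q,\qquad m_j\le q+\frac1{w_j}+\frac{o(1)}q.$$
Under $\mathbb P_A$, the variable $Y_j-q$ is non-negative and has a log-concave density. By (F3), (F5) and Proposition 2.2(ii),
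$$\operatorname{Var}_\partial Y_j\le\min\{1,(\bar m_j-q)^2\}+o(1)\le w_j^{-2}+o(1).$$
Inserting these bounds in (7) and (1), we obtain
$$\overline\Phi(u_j)\ge(1-o(1))\,p\,f(w_j),\qquad f(w)=\exp\Big(-\frac{q+2/q}w-\frac1{w^2}\Big).$$

The function $f$ is increasing. It is also convex on $(0,q/3]$: with $t=1/w$ and $\zeta=q+2/q+2t$, its second derivative has the sign of $t\zeta^2-2\zeta-2t$, and there $t\zeta\ge3$. For large $d$, all the $w_j$ lie in this interval. By (16), (17) and Jensen's inequality,
$$G(u)\ge(1-o(1))\,p\,d\,f(W/d).$$
Finally, (12) and $d/W\le d/q$ give
$$-\ln f(W/d)=\frac dW\Big(q+\frac2q+\frac dW\Big)\le\frac dW\Big(W+O\Big(\frac Lq\Big)\Big)=d+O\Big(\frac{dL}{q^2}\Big)=d+o(1).\qquad\Box$$

### 2.5 Behavior of the exceedance probability at moderate risk levels

Step 1 above shows that ratios as small as $de^{-d}$ require levels extremely close to $1$. We now consider a fixed level, and more generally a level for which $1-\alpha$ is a power of $d$.

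**Proposition 2.5.** *Let $\alpha_d\in[0.85,1)$ satisfy $1-\alpha_d=d^{-a+o(1)}$ for some $a\in[0,\infty)$. The infimum of $\mathbb P[\mathbf X\not\le\underline{\mathrm{VaR}}_{\alpha_d}(\mathbf X)]$ over non-singular $d$-dimensional Gaussian copulas and IFR margins is $d^{-\chi(a)+o(1)}$, where*
$$\chi(a)=\begin{cases}1+2a,&0\le a\le1,\\ a+2\sqrt a,&a\ge1.\end{cases}$$
*The same holds over non-singular Gaussian vectors.*

*Proof: Lower bound.* Fix $s\in(0,1]$ and $0<\eta<s/(1+s)$. Let $\mu_j=y_j(\bar m)>0$. Since $y_j$ is convex and $1$-Lipschitz, there is $z_j$ with $|z_j|\le1$ such that
$$y_j(Y)\ge\mu_j+\langle z_j,Y-\bar m\rangle.$$
For $t\ge0$ and all real $y$ we have $\overline\Phi(y)\le e^{t^2/2-ty}$. Proposition 2.2(i) therefore gives
$$\mathbb E_\partial\,p_j(Y)^s\le CL^{3/2}\inf_{t\ge0}e^{s(1+s)t^2/2-st(\mu_j-2)}=CL^{3/2}\exp\Big(-\frac{s(\mu_j-2)_+^2}{2(1+s)}\Big).$$
This is at most $C_{s,\eta}L^{3/2}p_j(\bar m)^\eta$. On $\partial A$ we have $p^s\le\sum_jp_j(Y)^s$. Taking expectations and applying Hölder's inequality,
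$$p^s\le C_{s,\eta}L^{3/2}\,d^{1-\eta}\,G(\bar m)^\eta.$$
As $\eta$ can be taken arbitrarily close to $s/(1+s)$, we get $G(\bar m)\ge d^{-a(1+s)-1/s-o(1)}$. Choose $s=1$ if $a\le1$, and $s=1/\sqrt a$ otherwise. This gives
$$Q(\bar m)\le(1+o(1))\sqrt{2\chi(a)L}.$$

By Proposition 2.2(i), $u\le\bar m+O(\ln L)\mathbf 1$. By Lemma 2.1, $\sigma\le3$ wherever $Q\ge\sqrt L$. Thus $Q(u)\le\max\{Q(\bar m),\sqrt L\}+O(\ln L)$, and $G(u)\ge d^{-\chi(a)-o(1)}$. Lemma 1.1 extends this bound to all IFR margins.

*Upper bound.* Put $r=\sqrt{2L}$, $M_0=\sqrt{1+\chi(a)}$ and $b_0=\min(M_0/2,1)$. In both ranges of $a$,
$$1-b_0^2-(M_0-b_0)^2=-a.$$
Fix $M\in(b_0,M_0)$. By continuity, we can choose $b\in(0,b_0)$ and a small $\varrho>0$ such that
$$\gamma:=1-b^2-\Big(\frac M{\sqrt{1-\varrho}}-b\Big)^2>-a.$$
Let $Y_j=\sqrt\varrho\,Z_0+\sqrt{1-\varrho}\,Z_j$, where $Z_0,\dots,Z_d$ are independent standard normal variables.

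The number $N$ of indices $j\ge1$ with $Z_j\le-br$ is binomial, with mean $d^{1-b^2+o(1)}$. The event $H=\{N<\mathbb EN/2\}$ is independent of $Z_0$, and its probability is at most $e^{-\mathbb EN/8}$.

Suppose that $H$ fails and that $\sqrt\varrho\,Z_0\le Mr$. Then $N$ coordinates of $Y$ are at most $(M-b\sqrt{1-\varrho})r$. Evaluate $G(Y)$ with an independent copy of $Y$, restricted to the event that its common factor is positive. This gives
$$G(Y)\ge\frac12\Big[1-\Phi\Big(\Big(\frac M{\sqrt{1-\varrho}}-b\Big)r\Big)^N\Big]\ge\frac12\big[1-\exp(-d^{\gamma-o(1)})\big].$$
For large $d$ this exceeds $p$, because $\gamma>-a$ and $p\le0.15$. Therefore
$$\{Y\in A,\ \sqrt\varrho\,Z_0\le Mr\}\subset H.$$

On the other hand, $Y\in A$ as soon as $\min_{j\ge1}Z_j\ge-2r$ and $\sqrt\varrho\,Z_0\ge\sqrt{q^2+2L}+2r$. Since $q=O(r)$, we have $\mathbb P[Y\in A]\ge d^{-O(1)}$. It follows that
$$\mathbb E_A(Mr-\sqrt\varrho\,Z_0)_+\le(Mr+1)\frac{\mathbb P[H]}{\mathbb P[Y\in A]}\to0.$$
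Also $\mathbb E_AZ_j\ge0$, because the indicator of $\{Y\in A\}$ is non-decreasing in $Z_j$. Hence $\bar m_j\ge Mr-o(1)$, and Proposition 2.2(i) gives $m_j\ge(M-o(1))r$. Finally,
$$G(m)\le\sum_j\overline\Phi(m_j)\le d^{1-M^2+o(1)}.$$
Letting $M\uparrow M_0$ completes the proof. $\Box$

The case $a=0$ gives the last line of Table 1.

## Conclusion and perspectives

For IFR margins, we have determined asymptotically how far the exceedance probability of the lower-orthant VaR can fall below its nominal value, under Archimedean copulas and, for $\alpha\ge0.85$, under non-singular Gaussian copulas. In neither family is the discrepancy bounded independently of the dimension. A backtest that compares the frequency of violations with $1-\alpha$ can therefore reject a correctly specified model. The appropriate benchmark is $1-F(\underline{\mathrm{VaR}}_\alpha(\mathbf X))$.

We do not know whether the infimum in Proposition 2.4 equals $\kappa_d$ for every $d$; we have proved this only up to a factor $1+o(1)$. For $d=2$, equality would mean that at these levels the Gaussian VaR is always exceeded with probability at least $(1-\alpha)/2$. It would also be of interest to describe the transition between Propositions 2.4 and 2.5, and to treat Student copulas and the upper-orthant VaR.
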